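# Annealed Semi-Implicit Functional Gradient Flow Samples in Total Variation with Polynomial Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient flows move particles along a neural vector field that is refitted to the same particles at every step. Their theory usually assumes that the network learns the score of the current particle law, and the general sample size bounds that secure this are exponential in the dimension. We give a guarantee for semi-implicit functional gradient flow (SIFG) without this assumption. Along an annealing path, the Kullback–Leibler (KL) error of the interacting particles is controlled by the work dissipated by annealed Langevin dynamics, plus the description length of the networks per particle. It follows that polynomially many particles, iterations and network weights give last-iterate KL error $\epsilon^2$ for every smooth target whose fourth moment and cooling action are polynomial. This covers smooth log-concave targets and a class of well-separated mixtures. The stored networks then turn fresh Gaussian noise into any number of independent samples, with expected total variation error $\epsilon$. The results hold for size-penalized denoising score matching, and for a training rule that runs in polynomial time.

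## 1 Introduction

Sampling from an unnormalized density is the basic computational task of Bayesian inference. For Langevin algorithms, the cost of reaching a small total variation error is polynomial in the dimension for large classes of targets. Particle-based variational inference replaces diffusion by the transport of interacting particles (Liu and Wang, 2016). In order to scale to high dimensions, functional gradient flows represent the velocity by a neural network (di Langosco et al., 2021; Cheng et al., 2023; Boffi and Vanden-Eijnden, 2023). SIFG, due to Zhang, Cheng and Zhang (2024), perturbs each particle with Gaussian noise and trains the network by denoising score matching (Vincent, 2011).

Existing theory does not show that this scales. Extending Huix et al. (2024), Zhang et al. prove approximate stationarity for the population version of SIFG. They assume accurate scores, bounded moments and linearly growing velocities along the trajectory. Their best sample bound for score accuracy grows like $\sigma^{-d}$ at noise level $\sigma$, and it treats the particles as independent. Ilin et al. (2025) study a related method, including an annealed form, and their convergence theorem assumes that the training loss is close to the population loss. As Hess-Childs et al. (2026) observe, such methods appear to depend on special structure in the evolving score.

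For kernel methods, Banerjee et al. (2025) obtain near-parametric finite-particle rates in kernel Stein discrepancy. He et al. (2026) reach the Fisher information of a time-averaged law, under a source condition along the trajectory.

In this work, we prove that annealed SIFG converges in KL divergence and total variation with polynomial resources. The analysis covers finitely many particles, discrete time, and the reuse of the same perturbations for training and moving. It assumes nothing about the scores or moments of the particle law, and no isoperimetric inequality. To our knowledge, no guarantee of this kind was available for a neural functional gradient flow.

The proof has two parts.

1. SIFG moves a particle by a field evaluated at its *perturbed copy*. On the pair, this is a shear, so it preserves volume however rough the network is. As a result, the KL error can grow only through changes of target, the information stored in the networks, and a small discretization term.
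2. The cost of changing the target is a linear statistic of the particles. It agrees with the same statistic for Langevin dynamics once the training residual is nearly orthogonal to *one* vector field per step. That field is an average of networks of polynomial size.

Section 2 recalls SIFG and annealing, and Section 3 defines the algorithm. Section 4 states the guarantees, with the main result in Theorem 4.5. Section 5 discusses their limits. The proofs are in the appendix.

## 2 Background

**Notations.** We write $\mu f=\int f\,d\mu$ and $\hat\mu=\mu*\mathcal N(0,\sigma^2I)$. The distance $\mathrm{TV}$ is the supremum over events. Shannon entropy $H$ and mutual information $I$ are in nats. For arrays of $n$ vectors, $\langle a,a'\rangle_n=\frac1n\sum_i a^i\cdot a'^i$, with norm $\|\cdot\|_n$. We use $\mathrm{poly}(\cdot)$ for a polynomial with universal coefficients.

### 2.1 Semi-Implicit Functional Gradient Flow

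Let $\pi$ be a positive density on $\mathbb R^d$. SIFG perturbs the particles $z^i$ to $x^i=z^i+\sigma\xi^i$, with $\xi^i\sim\mathcal N(0,I)$. It fits $f$ with the denoising loss $\frac1n\sum_i\|f(x^i)+\xi^i/\sigma\|^2$. It then moves $z^i$ by $hv(x^i)$, where $v=\nabla\log\pi-f$.

We let the network represent $v$. The same loss then reads
$$\frac1n\sum_{i=1}^n\|v(x^i)-r^i\|^2,\qquad r^i=\nabla\log\pi(x^i)+\xi^i/\sigma .$$

### 2.2 Annealing and Action

The Gaussian cooling path of $\pi$ is $\pi^\lambda\propto\pi(x)e^{-\lambda\|x\|^2/2}$, $\lambda\ge0$ (Cousins and Vempala, 2018). Its action is
$$\mathcal A(\pi)=\sup_{0\le t_0<\dots<t_m}\ \sum_{j<m}\frac{W_2^2(\pi^{t_j},\pi^{t_{j+1}})}{t_{j+1}-t_j},$$
that is, the integral of its squared Wasserstein speed. Guo et al. (2025) showed that the action of a path controls the complexity of annealed Langevin Monte Carlo. It can be polynomial when the Poincaré constant of $\pi$ is exponential.

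## 3 Annealed Semi-Implicit Functional Gradient Flow

### 3.1 The Particle System

Fix targets $\pi_0,\dots,\pi_K=\pi$, with scores $s_k=\nabla\log\pi_k$. Throughout, $\sigma\le1$ and $K$ are powers of two, $h=\sigma^2/8$, and $T=Kh\ge1$.

> **Algorithm 1 (annealed SIFG).** Draw $z_0^1,\dots,z_0^n$ independently from $\nu_0$. For $k=0,\dots,K-1$:
> 1. Draw independent $\xi_k^i\sim\mathcal N(0,I)$. Set $x_k^i=z_k^i+\sigma\xi_k^i$ and $r_k^i=s_k(x_k^i)+\xi_k^i/\sigma$.
> 2. Train a field $v_k$ on the loss $\|v-r_k\|_n^2$.
> 3. Set $z_{k+1}^i=z_k^i+hv_k(x_k^i)$.

At step $k$ we identify a field with its values at the points $x_k^i$. Training may use all data generated so far and a random seed $\Omega$. The seed is independent of the initial particles and the perturbations.

Let $\mathcal F_k$ be generated by $\Omega,v_0,\dots,v_{k-1}$. We measure the error conditionally on the trained networks:
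$$D_k=\frac1n\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_k^1,\dots,z_k^n\mid\mathcal F_k)\,\big\|\,\pi_k^{\otimes n}\big).$$
By convexity and superadditivity, $D_k$ also bounds the KL error of a uniformly chosen particle.

After training, the networks can be *replayed*. Draw a new $z_0\sim\nu_0$ and iterate $z_{k+1}=z_k+hv_k(z_k+\sigma\xi_k)$ with new noise. Let $\nu_K$ be the law of the result given $\mathcal F_K$. One last perturbation gives a sample from $\hat\nu_K$.

### 3.2 Networks and Annealing Paths

A *network* is a feedforward ReLU network with skip connections and dyadic weights. We treat two models together. In the *plain* model there are no other nodes. In the *score-informed* model, nodes that evaluate $\nabla\log\pi$ are also allowed.

Fix a prefix-free binary encoding that lists nodes, edges and weights. Let $\ell(v)$ be the least total number of bits needed to write $v$ as a sum of networks. Thus $\ell(0)=0$ and $\ell(v+w)\le\ell(v)+\ell(w)$.

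**Assumption 3.1.** There is $L\ge2$ such that $L\sigma^2\le1$, the numbers $d$, $D_0$ and $\nu_0\|x\|^2$ are at most $L$, and the following hold for all $k$.

1. The score $s_k$ is $L$-Lipschitz and $\|s_k(0)\|\le L$.
2. An $L$-Lipschitz network $b_k$ satisfies $\|b_k(x)-s_k(x)\|\le\sigma(1+\|x\|^2)$.
3. For $k\ge1$, an $L$-Lipschitz network $\varphi_k:\mathbb R^d\to[0,L]$ and a number $c_k\le L$ satisfy $K\log(\pi_{k-1}/\pi_k)\le c_k-\varphi_k$.

Let $S$ bound all $\ell(b_k)$ and $\ell(\varphi_k)$. The assumption concerns only the initial law and the prescribed targets. We will verify it for Gaussian cooling.

The associated Langevin chain is
$$Y_0\sim\hat\nu_0,\qquad Y_{k+1}=Y_k+hb_k(Y_k)+\sqrt{2h}\,\zeta_k,\qquad\zeta_k\sim\mathcal N(0,I).\tag{3.1}$$
Its dissipated work is $\sum_k\mathbb E\log(\pi_{k-1}/\pi_k)(Y_k)$. We use the truncated upper bound
$$\mathcal W=\frac1K\sum_{k=1}^K\big(c_k-\mathbb E\varphi_k(Y_k)\big).$$

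We also need one random feature per step. Draw $\zeta\sim\mathcal N(0,I)$, $\varsigma\sim\mathrm{Unif}[0,\sigma/2]$ and the noises in (3.1) independently, and freeze them. Given $x$, run (3.1) from $Y_{k+1}=x+\varsigma\zeta$, and set
$$G_k(x)=\frac{4\zeta}{\sigma K}\sum_{j=k+1}^K\varphi_j(Y_j),\qquad g_k(x)=\mathbb E\,G_k(x).\tag{3.2}$$
Apart from its real constants, $G_k$ is a network of polynomial size. Building networks from Euler paths with frozen noise follows Grohs et al. (2023).

### 3.3 Two Training Rules

**Rule I (penalized denoising score matching).** Given $\varrho>0$, let $v_k$ minimize
$$\|v-r_k\|_n^2+\varrho\,\ell(v),$$
with ties broken in a fixed order. This rule makes no use of $b_k$, $\varphi_k$ or $G_k$.

**Rule II (any trainer, followed by one least squares step).** Fix a power of two $\kappa\le1$.

1. Train a network $u$ of at most $B_0$ bits in any way, for example by a few gradient steps. Replace it by $0$ if $\|u-r_k\|_n>\|r_k\|_n$.
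2. Let $\bar G$ be the average of $\kappa^{-2}$ fresh copies of $G_k$.
3. Compute $a^*=\langle\bar G,r_k-u\rangle_n/(\|\bar G\|_n^2+\kappa^2)$, and round it toward zero to a multiple $a$ of $\kappa$.
4. Set $v_k=u+a\bar G$.

## 4 Theoretical Analysis

Below, $\mathsf P$ stands for $\mathrm{poly}(L,T)$ and may change from line to line. It never depends on $\sigma$, $n$ or the size of the networks.

### 4.1 Optimization Guarantees

We use only three properties of training. Section 4.2 verifies them for both rules.

**Definition 4.1.** Training is *$B$-admissible* if, at every step:

- **(T1)** $\|v_k-r_k\|_n\le\|r_k\|_n$;
- **(T2)** given $\Omega$, the field $v_k$ takes countably many values, and $H(v_k\mid\Omega)\le B$;
- **(T3)** $|\mathbb E\langle g_k,r_k-v_k\rangle_n|\le\sigma$.

Condition (T1) asks the network to do no worse than the zero field. Condition (T3) is a single scalar normal equation. Neither asks for an accurate score.

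**Proposition 4.2.** Suppose the $s_k$ are $L$-Lipschitz, $L\sigma^2\le1$, and $D_0$ and $\nu_0\|x\|^2$ are finite. Let $\mu_k$ be the empirical measure of the $z_k^i$. If (T1) and (T2) hold through step $k$, then
$$D_{k+1}\le D_k-\frac h4\,\mathbb E\|v_k\|_n^2+\mathbb E\,\mu_{k+1}\Big(\log\frac{\pi_k}{\pi_{k+1}}\Big)+\frac Bn+2hL^2\sigma^2d .$$

The proof is in Appendix A.1. No derivative or growth bound on $v_k$ appears. This is particular to SIFG: the usual update $z+hv(z)$ would bring in the Jacobian of the trained network. The whole cost of training on the particles themselves is $B/n$.

Tracking the joint entropy of the particles follows Banerjee et al. (2025). Charging for information follows Sagawa and Ueda (2010) and Xu and Raginsky (2017).

**Theorem 4.3.** Under Assumption 3.1, if training is $B$-admissible and $n\ge KB$, then
$$D_K+\frac h4\sum_{k<K}\mathbb E\|v_k\|_n^2\le D_0+\mathcal W+\frac{KB}n+\mathsf P\sigma .$$

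The proof is in Appendix A.1. For a Markov process, it is known that its own dissipated work bounds its KL lag (Vaikuntanathan and Jarzynski, 2009). Here the work of the Langevin chain bounds the error of a different, learned process. In particular, $\mathcal W$ does not depend on the trained networks or the particles.

### 4.2 Statistical Guarantees

**Theorem 4.4.** Under Assumption 3.1, there are $\kappa^{-1},\varrho^{-1}\le\mathrm{poly}(L,T,\sigma^{-1},S)$ and $B\le B_0+\mathrm{poly}(L,T,\sigma^{-1},S)$ such that both rules are $B$-admissible whenever $n\ge KB$. For Rule I we take $B_0=0$, and then $\mathbb E\,\ell(v_k)\le B$.

The proof is in Appendix A.2. For Rule I, a residual correlated with a small network could be reduced by adding that network. This argument comes from the multicalibration literature (Błasiok et al., 2024).

### 4.3 Sampling Guarantees

We now take $\nu_0=\mathcal N(0,\lambda_0^{-1}I)$ and $\pi_k=\pi^{\lambda_k}$, with $\lambda_k=\lambda_0(1-k/K)$. Annealing then adds the decaying term $-\lambda_kx$ to the target score.

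**Theorem 4.5 (main result).** Let $\epsilon\in(0,1)$. Let $\Lambda\ge2$ bound the dimension $d$, the Lipschitz constant of $\nabla\log\pi$, the moment $\pi\|x\|^4$ and the action $\mathcal A(\pi)$. There are $\lambda_0,K,\sigma^{-1}\le\mathrm{poly}(\Lambda,1/\epsilon)$ with the following property.

Let $b$ be a $\Lambda$-Lipschitz network with
$$\|b(x)-\nabla\log\pi(x)\|\le\sigma(1+\|x\|^2).\tag{4.1}$$
Run Algorithm 1 with either rule, tuned as in Theorem 4.4, and with any $n\ge\mathrm{poly}(\Lambda,1/\epsilon,\ell(b),B_0)$. Then
$$D_K+\frac h4\sum_{k<K}\mathbb E\|v_k\|_n^2\le\epsilon^2,\qquad\quad\mathbb E\,\mathrm{TV}(\hat\nu_K,\pi)\le\epsilon .$$
Under Rule I, the expected size of each network is $\mathrm{poly}(\Lambda,1/\epsilon,\ell(b))$. Under Rule II with $u=0$, or with any polynomial-time trainer for $u$, the run takes $\mathrm{poly}(\Lambda,1/\epsilon,\ell(b),B_0,n)$ arithmetic operations and score evaluations.

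The proof is in Appendix A.3.

In the score-informed model, take $b=\nabla\log\pi$, so that (4.1) is no restriction. In the plain model, it suffices that $b$ is $\sigma$-accurate on the ball of radius $2\Lambda/\sigma$. This is a condition on the known target score. For logistic regression with a Gaussian prior, for example, piecewise linear interpolation of the sigmoid gives such a $b$ of polynomial size.

The second bound holds for the law of a replayed sample given the trained networks. New samples therefore need no retraining.

The first bound also gives $\sum_k\mathbb E\|z_{k+1}-z_k\|_n^2\le4h\epsilon^2$. For the Langevin chain this sum is at least $2dT$. So the particles reach $\pi$ by transport, with almost no diffusion.

The action is polynomial in the following cases.

**Proposition 4.6.** There is a universal constant $C$ such that $\mathcal A(\rho)\le C(\rho\|x\|^2)^2$ for every log-concave density $\rho$. The same bound holds for every mixture, with arbitrary weights, of images of $\rho$ under orthogonal maps.

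The proof is in Appendix A.4. Theorem 4.5 thus covers all smooth log-concave targets. It also covers all mixtures $\sum_ip_i\,\mathcal N(m_i,I)$ with $\|m_i\|=r$, an example from Guo et al. (2025). For these mixtures $\Lambda=\mathrm{poly}(d,r)$, whatever the number of modes, while the Poincaré constant can be exponential in $r^2$.

Finally, the term $D_0$ in Theorem 4.3 cannot be removed. Even perfect training need not repair an error that is present at the start.

**Proposition 4.7.** Let $\pi_k=\pi=\mathcal N(0,I)$ for all $k$. Take any training rule that satisfies (T1) and (T2) when $\nu_0=\pi$. Suppose that $T\sigma\le10^{-3}$ and $10^4TKB\le n\le e^{d/8}/100$. Then there is $\nu_0$ with $\mathrm{KL}(\nu_0\|\pi)\le6d$ for which the law of a uniformly chosen final particle is at TV distance at least $0.9$ from $\pi$.

The proof is in Appendix A.4. From this start, Langevin diffusion mixes in time $\mathcal O(\log d)$. Fast mixing of the target alone therefore does not give a result like Theorem 4.5. Annealing keeps the error small at all times, so there is nothing to repair.

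## 5 Conclusion

Annealed SIFG matches the polynomial total variation guarantee of annealed Langevin Monte Carlo, using networks trained only on its own particles. The proof needs no score accuracy, no independence between particles, and no assumption on the trajectory.

The result has limits. The exponents are large and have not been optimized. Rule I is a global minimization. Rule II is efficient, but its feature unrolls a Langevin chain, so we claim no speedup over Langevin methods. We do not know whether stochastic gradient training alone satisfies (T3). We also do not know whether annealing is necessary when the initial law is Gaussian.

## Appendix A: Proofs

We freely use data processing, the chain rule for KL divergence, and Pinsker's inequality. We also use three published facts.

- **(F1)** If $\beta$ is a Brownian motion in some filtration and $u$ is progressively measurable, then the law of $\sqrt2\beta_h+\int_0^hu_t\,dt$ has KL divergence at most $\frac14\mathbb E\int_0^h\|u_t\|^2dt$ relative to $\mathcal N(0,2hI)$ (Lehec, 2013).
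- **(F2)** An $\alpha$-strongly log-concave $\rho$ has Poincaré constant at most $1/\alpha$, and $\mathrm{KL}(\mu\|\rho)\le\frac1{2\alpha}\mu\|\nabla\log(\mu/\rho)\|^2$ (Bakry et al., 2014).
- **(F3)** A log-concave $\rho$ has Poincaré constant at most $c\,\rho\|x\|^2$, with $c$ universal (Bobkov, 1999).

### A.1 Optimization Guarantees: Proof of Proposition 4.2 and Theorem 4.3

#### A.1.1 Main Lemmas

Let $Q_k$ be the transition operator of (3.1), and let $Q_{k,j}=Q_k\cdots Q_{k+j-1}$. The first lemma is a standard shift coupling; see Altschuler and Chewi (2023).

**Lemma A.1.** Suppose the maps $x\mapsto x+hb_i(x)$, $k\le i<k+j$, are $\theta$-Lipschitz, with $\theta\ge1$. Then
$$\mathrm{TV}(\delta_xQ_{k,j},\delta_yQ_{k,j})\le\theta^j\|x-y\|/\sqrt{8jh}.$$

*Proof.* Call the maps $A_0,\dots,A_{j-1}$. Run the chain $Y$ from $x$. Run $Y'$ from $y$ with the same noise, adding at step $i$ the shift
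$$w_i=\frac{A_i(Y_i)-A_i(Y_i')}{j-i}.$$
By induction, $\|Y_i-Y_i'\|\le\theta^i(1-i/j)\|x-y\|$. Hence $Y_j'=Y_j$ and $\|w_i\|\le\theta^j\|x-y\|/j$.

Each shift depends only on earlier noise. The shifted noise sequence therefore has KL divergence $\sum_i\mathbb E\|w_i\|^2/(4h)\le\theta^{2j}\|x-y\|^2/(4jh)$ relative to the unshifted one. Apply data processing and Pinsker's inequality. ∎

For $1\le k\le K$, define
$$\Psi_k(x)=\frac1K\sum_{j=k}^K\mathbb E[\varphi_j(Y_j)\mid Y_k=x],$$
and set $\Psi_k=0$ for $k>K$. Then $\Psi_k=\varphi_k/K+Q_k\Psi_{k+1}$. Let $M=25L^3$.

**Lemma A.2.** Under Assumption 3.1, $\Psi_k$ is $M$-Lipschitz. Moreover, there is an $M$-Lipschitz field $\Gamma_k$ with $\|\nabla\Psi_k-\Gamma_k\|\le Mh$ almost everywhere.

*Proof.* Let $J=\lfloor1/(Lh)\rfloor$, so that $1/(2L)\le Jh\le1/L$ and $(1+hL)^J\le e$. For bounded $F$, Lemma A.1 gives
$$\mathrm{Lip}(Q_{k,j}F)\le\frac{2\sup\|F\|}{\sqrt{jh}},\qquad1\le j\le J.\tag{A.1}$$

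Consider $x\mapsto\mathbb E[\varphi_j(Y_j)\mid Y_k=x]$. If $j-k\le J$, it is $eL$-Lipschitz, as we see by using the same noise from both starting points. Otherwise, (A.1) shows that it is $2L\sqrt{2L}$-Lipschitz. Thus $\mathrm{Lip}(\Psi_k)\le3L^{3/2}$.

Differentiating the recursion gives, almost everywhere,
$$\nabla\Psi_k=Q_k\nabla\Psi_{k+1}+he_k,\qquad e_k=T^{-1}\nabla\varphi_k+(\nabla b_k)^\top Q_k\nabla\Psi_{k+1},$$
with $\|e_k\|\le4L^{5/2}$. Iterating $J$ times gives $\nabla\Psi_k=he_k+\Gamma_k$, where
$$\Gamma_k=h\sum_{j=1}^{J-1}Q_{k,j}e_{k+j}+Q_{k,J}\nabla\Psi_{k+J}$$
and terms with index above $K$ are zero. By (A.1),
$$\mathrm{Lip}(\Gamma_k)\le4L^{5/2}\cdot4\sqrt{Jh}+3L^{3/2}\cdot2\sqrt{2L}\le25L^2.\qquad∎$$

**Lemma A.3.** Let $\Psi=\Psi_{k+1}$, $\hat\Psi=\Psi*\mathcal N(0,\sigma^2I)$ and $g=g_k$. Under Assumption 3.1, $g$ is $C^1$ with bounded derivative, $\|g\|\le M$, and
$$\big|Q_k\Psi-\Psi-h(\nabla\cdot g+s_k\cdot g)\big|(x)\le\mathsf Ph\sigma(1+\|x\|^2).\tag{A.2}$$
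Moreover, for all $z,\xi,v\in\mathbb R^d$,
$$\big|\hat\Psi(z+hv)-\hat\Psi(z)-hv\cdot g(z+\sigma\xi)\big|\le\mathsf Ph\sigma(1+\|\xi\|^2+\|v\|^2).\tag{A.3}$$

*Proof.* By (3.2), $g(x)=\frac4\sigma\mathbb E[\zeta\,\Psi(x+\varsigma\zeta)]$. Integrate by parts in $\zeta$ and substitute $\varsigma=\sqrt{2t}$. Since $\sqrt{2h}=\sigma/2$, this gives
$$g(x)=\frac1h\int_0^h\mathbb E\,\nabla\Psi(x+\sqrt{2t}\,\zeta)\,dt.\tag{A.4}$$
The integrand is bounded by $M$, and its derivative in $x$ by $M/\sqrt{2t}$. This proves the regularity claims. By the heat equation,
$$\mathbb E\,\Psi(x+\sqrt{2h}\,\zeta)-\Psi(x)=h\nabla\cdot g(x).\tag{A.5}$$

Let $\eta$ be any random vector with a density. Compare both terms below with $\Gamma_{k+1}(x)$, using Lemma A.2 and (A.4). Since $\sqrt{2hd}+2h\le\sigma\sqrt d$, we get
$$\|\mathbb E\,\nabla\Psi(y+\eta)-g(x)\|\le M\big(\|y-x\|+\mathbb E\|\eta\|+\sigma\sqrt d\big).\tag{A.6}$$

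Now write
$$Q_k\Psi(x)-\mathbb E\,\Psi(x+\sqrt{2h}\,\zeta)=hb_k(x)\cdot\int_0^1\mathbb E\,\nabla\Psi\big(x+thb_k(x)+\sqrt{2h}\,\zeta\big)\,dt .$$
By (A.6), this differs from $hb_k\cdot g$ by at most $hM\|b_k\|(h\|b_k\|+2\sigma\sqrt d)$. Replacing $hb_k\cdot g$ by $hs_k\cdot g$ costs at most $hM\sigma(1+\|x\|^2)$. Since $\|b_k(x)\|\le2L(1+\|x\|)$, adding (A.5) proves (A.2).

For (A.3), integrate $\nabla\hat\Psi$ along the segment from $z$ to $z+hv$. Apply (A.6) with $\eta=\sigma\zeta$ and $x=z+\sigma\xi$. The error is at most $hM\|v\|(h\|v\|+\sigma\|\xi\|+2\sigma\sqrt d)$. ∎

#### A.1.2 Proof of Proposition 4.2

By (T1), $\|v_j\|_n\le2\|r_j\|_n$. By induction, the particles therefore have finite second moments. The potentials $V_j=-\log\pi_j$ grow at most quadratically, so the expectations below are finite.

Condition on $\mathcal F_k$. Write $Z,X,Z'\in\mathbb R^{nd}$ for the arrays $z_k,x_k,z_{k+1}$. Let $p$ be the conditional density of $Z$, and let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_{nd})$. Then $(Z,X)$ has density $p(z)\gamma(x-z)$.

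Put $q(v)=\mathbb P(v_k=v\mid\mathcal F_k)$. Given also $v_k=v$, the density of $(Z,X)$ is at most $p(z)\gamma(x-z)/q(v)$. For fixed $v$, the map
$$(z^i,x^i)_i\mapsto(z^i+hv(x^i),\,x^i)_i$$
is a bijection, and it preserves Lebesgue measure by Fubini's theorem. So the density of $(Z',X)$ given $\mathcal F_{k+1}$, evaluated at $(Z',X)$, is at most $p(Z)\gamma(X-Z)/q(v_k)$.

Compare this with the probability density $\pi_{k+1}^{\otimes n}(z')\gamma(x-z')$, and then discard $X$. We obtain
$$nD_{k+1}\le\mathbb E\log\frac{p(Z)\,\gamma(X-Z)}{q(v_k)\,\pi_{k+1}^{\otimes n}(Z')\,\gamma(X-Z')}.$$
Since $-\mathbb E\log q(v_k)=H(v_k\mid\mathcal F_k)\le B$, this reads
$$D_{k+1}\le D_k+\frac Bn+\mathbb E\,\mu_{k+1}\Big(\log\frac{\pi_k}{\pi_{k+1}}\Big)+\frac1n\sum_i\mathbb E\,\Delta^i,$$
where, dropping the particle index,
$$\Delta=V_k(z+hv)-V_k(z)+\frac{\|\sigma\xi-hv\|^2-\|\sigma\xi\|^2}{2\sigma^2},\qquad v=v_k(x).$$

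By smoothness,
$$\begin{aligned}\Delta&\le-hv\cdot\big(s_k(z)+\xi/\sigma\big)+\tfrac{h^2}2(L+\sigma^{-2})\|v\|^2\\&\le-hv\cdot r+hL\sigma\|\xi\|\|v\|+\tfrac h8\|v\|^2\\&\le-hv\cdot r+\tfrac h4\|v\|^2+2hL^2\sigma^2\|\xi\|^2 .\end{aligned}$$
Condition (T1) says exactly that $\langle v_k,r_k\rangle_n\ge\frac12\|v_k\|_n^2$. Averaging over the particles finishes the proof. ∎

#### A.1.3 Proof of Theorem 4.3

**Step 1: moments.** Suppose only that (T1) and (T2) hold before step $k$, and that $n\ge KB$. Sum Proposition 4.2, using $D_k\ge0$ and $\log(\pi_{j-1}/\pi_j)\le L/K$. This gives the first of the bounds
$$h\sum_{j<k}\mathbb E\|v_j\|_n^2\le\mathsf P,\qquad\mathbb E\|x_k\|_n^2\le\mathsf P,\qquad\mathbb E\|r_k\|_n^2\le\mathsf P/\sigma^2.\tag{A.7}$$
The second follows from $\|z_k-z_0\|_n^2\le Th\sum_{j<k}\|v_j\|_n^2$. The third follows from the linear growth of $s_k$.

**Step 2: comparison over one step.** The field $g_k$ is deterministic, and $\xi_k$ is independent of $z_k$. Gaussian integration by parts therefore gives
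$$\mathbb E\,\hat\mu_k(\nabla\cdot g_k+s_k\cdot g_k)=\mathbb E\langle g_k,r_k\rangle_n .$$
By (A.2) and (A.7),
$$\big|\mathbb E\,\hat\mu_k(Q_k\Psi_{k+1}-\Psi_{k+1})-h\,\mathbb E\langle g_k,r_k\rangle_n\big|\le\mathsf Ph\sigma .$$
By (A.3), applied to each particle,
$$\big|\mathbb E(\hat\mu_{k+1}-\hat\mu_k)\Psi_{k+1}-h\,\mathbb E\langle g_k,v_k\rangle_n\big|\le\mathsf Ph\sigma(1+\mathbb E\|v_k\|_n^2).$$
Subtracting and using (T3),
$$\big|\mathbb E\,\hat\mu_{k+1}\Psi_{k+1}-\mathbb E\,\hat\mu_kQ_k\Psi_{k+1}\big|\le\mathsf Ph\sigma(1+\mathbb E\|v_k\|_n^2).\tag{A.8}$$

**Step 3: summation.** We have $\Psi_k-Q_k\Psi_{k+1}=\varphi_k/K$ and $\mathbb E\hat\mu_0=\hat\nu_0$. The differences inside the absolute value in (A.8) therefore sum to
$$\frac1K\sum_{k=1}^K\big(\mathbb E\,\hat\mu_k\varphi_k-\mathbb E\varphi_k(Y_k)\big).$$
By (A.7), this has absolute value at most $\mathsf P\sigma$. Also $|\hat\mu_k\varphi_k-\mu_k\varphi_k|\le L\sigma\sqrt d$. Hence
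$$\sum_{k=1}^K\mathbb E\,\mu_k\Big(\log\frac{\pi_{k-1}}{\pi_k}\Big)\le\frac1K\sum_{k=1}^K(c_k-\mathbb E\,\mu_k\varphi_k)\le\mathcal W+\mathsf P\sigma .$$
Insert this into Proposition 4.2, summed over $k$. ∎

### A.2 Statistical Guarantees: Proof of Theorem 4.4

By (3.2), $\sup_x\|G_k(x)\|\le4L\|\zeta\|/\sigma$. Fix $U=\mathsf P/\sigma^2$ that exceeds both $16L^3/\sigma^2$ and the last bound in (A.7). Note that $U$ does not depend on $B$. Let $\kappa$ be the largest power of two not exceeding $\sigma/(3U)$.

We argue by induction on $k$. If the earlier steps are admissible, then (A.7) gives $\mathbb E\|r_k\|_n^2\le U$.

**Rule I.** Only finitely many $v$ satisfy $\varrho\,\ell(v)\le\|r_k\|_n^2$, so a minimizer exists. Comparison with $v=0$ gives (T1) and $\mathbb E\,\ell(v_k)\le U/\varrho$.

Put a flag bit before each summand of $v$, and a stop bit at the end. This is a prefix-free code of length at most $2\ell(v)+1$. Thus (T2) holds with $B=2U/\varrho+1$.

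For (T3), we first make $G_k$ dyadic. Fix an integer $p$. Set $\tilde G=0$ if some Gaussian coordinate used in $G_k$ exceeds $p$ in absolute value. Otherwise, obtain $\tilde G$ by rounding the constants $\zeta$, $\varsigma\zeta$ and $\sqrt{2h}\,\zeta_j$ toward zero to $p$ binary places. Then $\mathbb E\sup_x\|\tilde G\|^2\le U$.

Rounding moves each $Y_j$ by at most $e^{LT}K\sqrt d\,2^{-p}$, uniformly in $x$. The discarded event has probability at most $2Kd\,e^{-p^2/2}$. Since $K=8T/\sigma^2$,
$$\sup_x\|\mathbb E\tilde G(x)-g_k(x)\|\le\mathrm{poly}(L,T,\sigma^{-1})\big(e^{LT}2^{-p}+e^{-p^2/4}\big).$$
This is at most $\kappa$ for some $p=\mathrm{poly}(L,T,\sigma^{-1})$.

The network $\tilde G$ consists of at most $2K$ of the networks $b_j,\varphi_j$, joined by affine maps. Hence $\ell(\pm\kappa\tilde G)\le\ell_*$ for some $\ell_*=\mathrm{poly}(L,T,\sigma^{-1},S)$. Set $\varrho=\kappa^2/\ell_*$.

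For every realization of $\tilde G$, comparing $v_k$ with $v_k\pm\kappa\tilde G$ gives
$$2\kappa\,|\langle\tilde G,r_k-v_k\rangle_n|\le\kappa^2\|\tilde G\|_n^2+\varrho\,\ell_* .$$
Average over $\tilde G$ with the data held fixed, and use (T1):
$$|\langle g_k,r_k-v_k\rangle_n|\le\tfrac\kappa2(U+1)+\kappa\|r_k\|_n .$$
The expectation is at most $2\kappa U\le\sigma$, which is (T3).

**Rule II.** The coefficient $a$ lies between $0$ and a minimizer of the convex function $t\mapsto\|u+t\bar G-r_k\|_n^2$. Hence $\|v_k-r_k\|_n\le\|u-r_k\|_n\le\|r_k\|_n$, which is (T1).

The copies of $G_k$ are part of the seed. Given the seed, $v_k$ is determined by $u$ and the integer $a/\kappa$. We have $|a|\le|a^*|\le\|r_k\|_n/(2\kappa)$. Coding this integer by its sign and in unary gives (T2), with $B=B_0+2+\sqrt U/\kappa^2$.

For (T3), note that
$$\langle\bar G,r_k-v_k\rangle_n=\kappa^2a^*+(a^*-a)\|\bar G\|_n^2 .$$
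The mean absolute value of this is at most $\kappa(\sqrt U/2+U)$. The copies are independent of $x_k$, so $\mathbb E\|\bar G-g_k\|_n^2\le\kappa^2U$. By Cauchy–Schwarz and (T1), replacing $\bar G$ by $g_k$ costs at most $\kappa U$. The total is at most $3\kappa U\le\sigma$. ∎

### A.3 Sampling Guarantees: Proof of Theorem 4.5

Set $\lambda_0=\lceil16\Lambda^3/\epsilon^2\rceil$. Let $R$ and $T$ be the least powers of two with
$$R\ge2\lambda_0\Lambda/\epsilon^2,\qquad T\ge64\lambda_0^3R^2\Lambda/\epsilon^4 .$$
Put $L=\lambda_0R\Lambda$. We choose $\sigma\le1/L$ in Step 3, and set $K=8T/\sigma^2$.

The tilt defining $\pi_k$ decreases in $\|x\|$. So the moments of $\|x\|$ under $\pi_k$ are at most those under $\pi$.

**Step 1: verifying Assumption 3.1.** The score of $\pi$ has mean zero under $\pi$. Hence $\|\nabla\log\pi(z)\|\le\Lambda(\|z\|+\Lambda^{1/4})$. Items 1 and 2 follow, with $b_k(x)=b(x)-\lambda_kx$.

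The density $\pi_0$ is $(\lambda_0-\Lambda)$-strongly log-concave. By (F2),
$$D_0\le\frac{\nu_0\|\nabla\log\pi\|^2}{2(\lambda_0-\Lambda)}\le\frac{2\Lambda^3}{\lambda_0}\le\frac{\epsilon^2}8 .$$

For item 3, define
$$\chi(t)=\frac2R\sum_{j=1}^{R^2}\Big(|t|-\frac{j-1/2}R\Big)_+,\qquad\varphi(x)=\min\Big\{R,\ \sum_{l=1}^d\chi(x_l)\Big\}.$$
The function $\chi$ is the maximum of the tangents to $t^2$ at the points $j/R$, $|j|\le R^2$. It lies below $t^2$, is within $1/(4R^2)$ of $t^2$ on $[-R,R]$, and is at least $R^2$ elsewhere. Thus $\varphi$ is a $2R\sqrt d$-Lipschitz network of polynomial size, with values in $[0,R]$. Since $d\le R$ and $(t-R)_+\le t^2/(4R)$,
$$0\le\|x\|^2-\varphi(x)\le\frac{\|x\|^4+1}{4R}.\tag{A.9}$$

By Jensen's inequality,
$$K\log\frac{\pi_{k-1}(x)}{\pi_k(x)}=-\frac{\lambda_0}2\|x\|^2-K\log\pi_k\big(e^{-\lambda_0\|\cdot\|^2/(2K)}\big)\le\frac{\lambda_0}2\big(\pi_k\|\cdot\|^2-\|x\|^2\big).$$
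So item 3 holds with $\varphi_k=\lambda_0\varphi/2$ and $c_k=\lambda_0\,\pi_k\|x\|^2/2$. The algorithm never needs the numbers $c_k$.

**Step 2: the Langevin chain follows the path.** We show that
$$\frac1K\sum_{k=1}^K\mathrm{TV}(\mathrm{Law}\,Y_k,\pi_k)\le2\sqrt{\lambda_0\Lambda/T}+\mathsf P\sigma.\tag{A.10}$$
The argument is a discrete form of that of Guo et al. (2025). Let $\tilde Y$ be the chain (3.1) started from $\pi_0$.

We build a Markov chain with $X_k\sim\pi_k$. Given $X_k$, draw $X_0'\sim\pi_{k+1}$ from an optimal $W_2$ coupling. Run the stationary diffusion $dX_t'=s_{k+1}(X_t')\,dt+\sqrt2\,d\beta_t$, and set $X_{k+1}=X_h'$. Then
$$X_{k+1}=X_k+hb_k(X_k)+\sqrt2\beta_h+\int_0^hu_t\,dt,\qquad u_t=\frac{X_0'-X_k}h+s_{k+1}(X_t')-b_k(X_k).$$

Since $Lh\le1$,
$$\|u_t\|\le\frac2h\|X_0'-X_k\|+L\|X_t'-X_0'\|+\frac{\lambda_0}K\|X_k\|+\sigma(1+\|X_k\|^2).$$
Stationarity gives $\mathbb E\|X_t'-X_0'\|^2\le\mathsf Ph$. With $1/K\le h$ and the fourth moment bound, we obtain
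$$\mathbb E\|u_t\|^2\le8h^{-2}W_2^2(\pi_k,\pi_{k+1})+\mathsf P\sigma^2 .$$

By the definition of the action, $\sum_kW_2^2(\pi_k,\pi_{k+1})\le\lambda_0\Lambda/K$. Apply (F1) conditionally on each $X_k$, and then the chain rule. For every $k$,
$$\mathrm{KL}(\pi_k\|\mathrm{Law}\,\tilde Y_k)\le2\lambda_0\Lambda/T+\mathsf P\sigma^2 .$$
Hence $\mathrm{TV}(\mathrm{Law}\,\tilde Y_k,\pi_k)\le\sqrt{\lambda_0\Lambda/T}+\mathsf P\sigma$.

It remains to compare $Y$ with $\tilde Y$. For $k<K/2$ we have $\Lambda\le\lambda_k\le1/h$, so the map $x\mapsto(1-h\lambda_k)x+hb(x)$ is $1$-Lipschitz. Also $\mathbb E\|Y_0\|+\mathbb E\|\tilde Y_0\|\le2\sqrt\Lambda$. Apply Lemma A.1 to the first $\min(k,K/2)\ge k/2$ steps, and data processing to the rest:
$$\mathrm{TV}(\mathrm{Law}\,Y_k,\mathrm{Law}\,\tilde Y_k)\le\sqrt{\Lambda/(kh)}.$$
The average over $k$ is at most $2\sqrt{\Lambda/T}\le\sqrt{\lambda_0\Lambda/T}$. This proves (A.10).

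**Step 3: the KL bound.** By (A.9), (A.10) and $0\le\varphi\le R$,
$$\mathcal W\le\frac{\lambda_0\Lambda}{4R}+\lambda_0R\sqrt{\frac{\lambda_0\Lambda}T}+\mathsf P\sigma\le\frac{\epsilon^2}4+\mathsf P\sigma .$$
For $B$-admissible training and $n\ge8KB/\epsilon^2$, Theorem 4.3 gives
$$D_K+\frac h4\sum_{k<K}\mathbb E\|v_k\|_n^2\le\frac{\epsilon^2}2+\mathsf P\sigma .$$

Enlarge this $\mathsf P$ so that $\mathsf P\ge L^2$. Let $\sigma$ be the largest power of two with $\mathsf P\sigma\le\epsilon^2/8$. The right side is then at most $5\epsilon^2/8$.

The numbers $L$, $T$, $\sigma^{-1}$ and $K$ are $\mathrm{poly}(\Lambda,1/\epsilon)$, and $S\le\mathrm{poly}(\Lambda,1/\epsilon,\ell(b))$. Theorem 4.4 now supplies admissibility and the bounds on $n$ and on the network size. Besides training $u$, each step of Rule II evaluates polynomially many networks of polynomial size at $n$ points. This gives the running time.

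**Step 4: replay.** Let $\omega^i=(z_0^i,\xi_0^i,\dots,\xi_{K-1}^i)$. These vectors are independent of each other and of $\Omega$. Therefore
$$\sum_iI(\omega^i;\mathcal F_K)\le I(\omega^1,\dots,\omega^n;\mathcal F_K)\le\sum_kH(v_k\mid\Omega)\le KB .$$

Given $\mathcal F_K$, the particle $z_K^i$ is a fixed function of $\omega^i$. The same function maps the unconditional law of $\omega^i$ to $\nu_K$. With $\rho^i=\mathrm{Law}(z_K^i\mid\mathcal F_K)$, data processing and superadditivity give
$$\frac1n\sum_i\mathbb E\,\mathrm{KL}(\rho^i\|\nu_K)\le\frac{KB}n\le\frac{\epsilon^2}8,\qquad\frac1n\sum_i\mathbb E\,\mathrm{KL}(\rho^i\|\pi)\le D_K\le\frac{5\epsilon^2}8 .$$

Finally, let $X\sim\pi$ and $\xi\sim\mathcal N(0,I)$ be independent. By convexity and smoothness,
$$\mathrm{KL}(\hat\pi\|\pi)\le\mathbb E\log\frac{\pi(X)}{\pi(X+\sigma\xi)}\le\frac{\Lambda\sigma^2d}2\le\frac{\epsilon^2}{16}.$$
The triangle inequality and Pinsker's inequality yield
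$$\mathbb E\,\mathrm{TV}(\hat\nu_K,\pi)\le\mathbb E\,\mathrm{TV}(\nu_K,\pi)+\mathrm{TV}(\hat\pi,\pi)\le\Big(\frac14+\frac{\sqrt5}4+\frac1{\sqrt{32}}\Big)\epsilon<\epsilon.\qquad∎$$

### A.4 Proof of Propositions 4.6 and 4.7

*Proof of Proposition 4.6.* Let $m=\rho\|x\|^2$. By (F2) and (F3), $\rho^\lambda$ has Poincaré constant at most $C_\lambda=\min(cm,1/\lambda)$. For $F\in C_c^\infty$,
$$\Big|\frac d{d\lambda}\rho^\lambda F\Big|=\big|\mathrm{Cov}_{\rho^\lambda}(F,\|x\|^2/2)\big|\le C_\lambda\sqrt m\,\|\nabla F\|_{L^2(\rho^\lambda)} .$$
By Riesz representation, the path solves a continuity equation whose velocity has $L^2(\rho^\lambda)$ norm at most $C_\lambda\sqrt m$. This norm bounds the Wasserstein speed (Ambrosio et al., 2008, Theorem 8.3.1). Hence
$$\mathcal A(\rho)\le m\int_0^\infty C_\lambda^2\,d\lambda=2cm^2 .$$

Orthogonal maps preserve $\|x\|$, so tilting does not change the weights of the mixture. Joint convexity of $W_2^2$ then bounds the action of the mixture by $\mathcal A(\rho)$. ∎

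*Proof of Proposition 4.7.* First run the algorithm from $\nu_0=\pi$. Proposition 4.2 with $L=1$ and $D_0=0$ gives
$$\mathbb E\|z_K-z_0\|_n^2\le Th\sum_k\mathbb E\|v_k\|_n^2\le4T\big(2T\sigma^2d+KB/n\big)\le5\cdot10^{-4}d.\tag{A.11}$$

Now let $N=100n^2$ and $\tau=1/100$. Draw independent centers $a_1,\dots,a_N\sim\mathcal N(0,(1-\tau^2)I)$, and put
$$\nu_0=\frac1N\sum_j\mathcal N(a_j,\tau^2I).$$
With probability at least $0.99$, the $n$ particles select distinct components. Given this event, and averaging over the centers, their joint law is exactly $\pi^{\otimes n}$. So (A.11) applies.

Choose a particle uniformly. By Markov's inequality, it starts farther than $\sqrt d/4$ from its center with probability at most $0.0016$. Given distinct components, it moves farther than $\sqrt d/4$ with probability at most $0.008$. It therefore ends outside
$$E=\bigcup_j\{x:\|x-a_j\|\le\sqrt d/2\}$$
with probability at most $0.02$.

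By Markov's inequality again, there are fixed centers for which this probability is at most $0.08$ and $\frac1N\sum_j\|a_j\|^2\le2d$. For these centers, convexity gives $\mathrm{KL}(\nu_0\|\pi)\le d+d\log100\le6d$.

A ball of radius $\sqrt d/2$ has the largest Gaussian measure when it is centered at the origin. By the Chernoff bound, that measure is at most $(e^{3/4}/4)^{d/2}\le e^{-d/4}$. Thus $\pi(E)\le Ne^{-d/4}\le0.01$, and the TV distance is at least $0.92-0.01>0.9$. ∎
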